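# RESTRICTED ISOMETRY PROPERTY FOR MATRICES WITH INDEPENDENT ROWS WHOSE MARGINALS BELONG TO EXPONENTIAL ORLICZ SPACES

Claude

*Autonomous unpublished manuscript*

UDC 519.21

ABSTRACT. We consider $n\times N$ measurement matrices, $n\le N$, with independent isotropic rows. The entries of a row may be unbounded and arbitrarily dependent. We assume only that its one-dimensional marginals are uniformly bounded in an Orlicz space $L_U(\Omega)$. For every space satisfying conditions $\Delta^2$ and **H**, we find the worst-case mean restricted isometry constant of order $K\le n$, up to factors depending on $U$ and on the (sufficiently large) norm bound. If $U(x)$ grows like $\exp\{|x|^\alpha\}$, $0<\alpha\le2$, the number of rows needed for a fixed distortion has order $K\ln(eN/K)\ln^{2/\alpha-1}(eN)$. The main step shows that sub-Gaussian growth of only the first $\ln N+8$ moments of the marginals gives the restricted isometry property with the Gaussian order $K\ln(eN/K)$ of rows.

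2020 *Mathematics Subject Classification.* Primary 60B20; Secondary 46E30, 94A12.

*Key words and phrases.* Orlicz space, condition **H**, restricted isometry property, dependent entries.

## 1. INTRODUCTION

In compressive sensing, a sparse vector $x\in\mathbf R^N$ is recovered from $y=Ax$, where the matrix $A$ has $n\le N$ rows. Candès and Tao [1] showed that linear programming solves this problem if $A$ nearly preserves the lengths of sparse vectors. Let $\Sigma_K$ be the set of vectors with at most $K$ nonzero coordinates, and put

$$\delta_K=\sup\left\{\left|\|Ax\|_2^2-1\right|:\ x\in\Sigma_K,\ \|x\|_2=1\right\},\qquad d_K=K\ln(eN/K).$$

The restricted isometry property of order $K$ means that $\delta_K<1$. For sub-Gaussian matrices it holds with a number of rows of order $d_K$ [2, 3].

Troshki [4] considered independent identically distributed symmetric entries in the Orlicz space generated by

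$$U_\alpha(x)=\begin{cases}(e\alpha/2)^{2/\alpha}x^2,&|x|\le(2/\alpha)^{1/\alpha},\\ \exp\{|x|^\alpha\},&|x|>(2/\alpha)^{1/\alpha},\end{cases}\tag{1}$$

with $0<\alpha<1$, and obtained the property for $n$ of order $d_K^{4/\alpha}$. The results of Adamczak, Litvak, Pajor, and Tomczak-Jaegermann [5] and of Guédon, Litvak, Pajor, and Tomczak-Jaegermann [6] give the better order $K\ln^{2/\alpha}(eN/K)$, but they rely on independence of the columns. In [4], independence within a row $X$ serves only to compute the variance of $\langle X,x\rangle$ and to bound its Orlicz norm through condition **H**. This suggests a question. *How many independent isotropic rows are needed if one keeps only the conclusion of condition* **H**, *namely $\|\langle X,x\rangle\|_U\le B\|x\|_2$?*

For $U=U_\alpha$, Diao, Hu, Ulyanov, and Wang [7, Proposition 5.1] show that order $d_K^{2/\alpha}$ centered rows suffice; see also [8]. Truncation of the entries, combined with the theorem of Rudelson and Vershynin [9], gives a bound linear in $K$ with extra logarithmic factors. More precise bounds are known under structural assumptions. Order $K\ln^2(2N/K)\ln\ln(3K)$ rows suffice in the log-concave case [10], and unconditional distributions are treated in [11]. The case $K=N$ is covariance estimation, for which we refer to Tikhomirov [12].

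We answer the question for all Orlicz spaces satisfying conditions $\Delta^2$ and **H**. If $K\le n\le N$ and $B$ is a sufficiently large constant, then the largest possible value of $\mathbb E\delta_K$ has order

$$\sqrt{\frac{d_K}{n}}+\frac{\left(U^{-1}(eN)\right)^2}{\ln(eN)}\cdot\frac{d_K}{n}$$

(Theorem 3.2). For the function (1) with $0<\alpha\le2$, the factor in the second term has order $\ln^{2/\alpha-1}(eN)$. This is one logarithm less than the square of the natural truncation level for the entries.

The upper bound follows from Theorem 3.1, which says that for independent isotropic rows and $n\le N$, only the first $\ln N+8$ moments of the marginals matter. Assumptions on logarithmically many moments were used by Lecué and Mendelson [13] for exact reconstruction, where no upper isometry bound is needed, and by Mendelson [14] for multiplier processes. To our knowledge, the two-sided isometry estimate under this assumption alone is new. We also show that $o(\ln N)$ moments do not suffice, and we extend the estimate to sets invariant under permutations and sign changes of the coordinates.

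The reduction to norms of submatrices goes back to Bourgain [15]. The dyadic counting of coefficients follows [5, 10], and the use of one large row for lower bounds follows [5, 6]. Our new ingredient is a potential whose increments are controlled by a quadratic term localized near a moving threshold (Lemmas 3.2 and 3.3). Potentials updated row by row appear in [16], and smoothing by an exponential shift is familiar from [17].

## 2. PRELIMINARIES

Throughout the paper, $N\ge2$, $1\le n\le N$, and $1\le K\le N$. Put $\ell=\ln(eN)$ and $L_K=\ln(eN/K)$. The sequence $d_K=KL_K$ increases, so $d_K\ge\ell$. The letters $C,c$ denote positive universal constants, and $C(U),c(U)$ depend only on $U$. Their values may change from line to line. We write $x_1^*\ge\dots\ge x_N^*$ for the ordered moduli of the coordinates of $x$, and $\mathbf 1=(1,\dots,1)$.

**Definition 2.1** ([18]). Let $U$ be an even convex function, strictly increasing on $[0,\infty)$, with $U(0)=0$. The Orlicz space $L_U(\Omega)$ consists of the random variables with finite norm $\|\xi\|_U=\inf\{r>0:\mathbb EU(\xi/r)\le1\}$.

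**Definition 2.2** ([4]). The space $L_U(\Omega)$ satisfies condition **H** if there is a constant $C_{\mathbf H}$ such that

$$\Big\|\sum_i\xi_i\Big\|_U^2\le C_{\mathbf H}\sum_i\|\xi_i\|_U^2$$

for every finite family of its independent centered elements.

**Definition 2.3** ([18]). The function $U$ satisfies condition $\Delta^2$ if $U(x)^2\le U(Dx)$ for some $D>1$ and all large $x$.

Put $\varphi(p)=U^{-1}(e^p)$. After enlarging $D$, condition $\Delta^2$ takes the form

$$\varphi(2p)\le D\varphi(p),\qquad p\ge1.\tag{2}$$

**Definition 2.4.** A random vector $X\in\mathbf R^N$ is isotropic if $\mathbb E\langle X,x\rangle^2=\|x\|_2^2$ for all $x$. An isotropic vector belongs to the class $\mathcal R_U(B)$ if $\|\langle X,x\rangle\|_U\le B\|x\|_2$ for all $x$. It belongs to the class $\mathcal M(\kappa)$ if

$$\|\langle X,x\rangle\|_{L_p}\le\kappa\sqrt p\,\|x\|_2,\qquad x\in\mathbf R^N,\quad 2\le p\le\ln N+8.\tag{3}$$

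Note that (3) forces $\kappa^2\ge1/2$. From now on $X_1,\dots,X_n$ are independent isotropic vectors, not necessarily identically distributed, and $A$ is the matrix with rows $n^{-1/2}X_i$. For $1\le m\le n$, put

$$\Gamma_{m,K}^2=\max_{\#I=m}\ \sup\Big\{\sum_{i\in I}\langle X_i,x\rangle^2:\ x\in\Sigma_K,\ \|x\|_2\le1\Big\}.$$

**Lemma 2.1** ([19, Lemmas 5.2–5.4]). *The unit sphere of $\mathbf R^k$ contains an $\varepsilon$-net $Q_\varepsilon$ with at most $(1+2/\varepsilon)^k$ points. For every vector $y$ and every symmetric matrix $M$,*

$$\|y\|_2\le2\max_{x\in Q_{1/2}}|\langle y,x\rangle|,\qquad\|M\|\le2\max_{x\in Q_{1/4}}|\langle Mx,x\rangle|.$$

**Lemma 2.2** (Bernstein's inequality, [20, Theorem 2.10]). *If $\eta_i\in[0,b]$ are independent and $\sum\mathbb E\eta_i^2\le v$, then*

$$\mathbb P\Big\{\Big|\sum(\eta_i-\mathbb E\eta_i)\Big|>\sqrt{2vu}+bu\Big\}\le2e^{-u},\qquad u>0.$$

**Lemma 2.3.** *Let $\eta_1,\dots,\eta_N$ be independent, with $\mathbb P\{|\eta_j|\ge h\}\ge aK/N$. Put $p_0=(1-e^{-a/2})/2$. With probability at least $p_0$, at least $p_0K$ of these variables have modulus at least $h$.*

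*Proof.* Split the indices into $K$ groups of size at least $N/(2K)$. The number of groups containing such a variable is at most $K$, and its mean is at least $2p_0K$. □

A standard Gaussian vector $g$ satisfies

$$\mathbb P\{g_1^2\ge L_K/2\}\ge c\sqrt{K/N}.\tag{4}$$

Hence Lemma 2.3 gives, in every dimension,

$$\mathbb E\sum_{j\le K}g_j^*\ge cK\sqrt{L_K},\qquad\mathbb E\Big(\sum_{j\le K}(g_j^*)^2\Big)^{1/2}\ge c\sqrt{d_K}.\tag{5}$$

## 3. MAIN RESULTS

**Lemma 3.1.** *There is a universal constant $C_0$ with the following property. If $X\in\mathcal M(\kappa)$, $Z=X/(C_0\kappa)$, and $1\le p\le64\ell$, then*

$$\mathbb P\{|\langle Z,x\rangle|\ge\sqrt p/2\}\le e^{-6p}\quad\text{for }\|x\|_2\le1,\tag{6}$$

$$\mathbb P\Big\{\sum_{j\in S}Z_j^2\ge p\Big\}\le e^{-4p}\quad\text{for }\#S\le p.\tag{7}$$

*Proof.* The exponent $r=\max\{2,p/64\}$ is admissible in (3), and $r\le2p$. For $C_0\ge3$, Markov's inequality bounds the probability in (6) by $(3/C_0)^r\le(3/C_0)^{p/64}$. This gives (6) if $C_0$ is large enough. To obtain (7), apply (6) on a $1/2$-net of the unit sphere of $\mathbf R^S$ with at most $5^p\le e^{2p}$ points. □

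**Lemma 3.2.** *Let $Z$ be as in Lemma 3.1. Let $w_j\in[0,1]$ be nonrandom, and put*

$$W=\sum_{j=1}^Nw_j,\qquad Y=\sum_{j=1}^NZ_j^2\min\{1,w_je^{Z_j^2}\}.$$

*There is a universal constant $C_1\ge1$ such that*

$$\mathbb P\{Y>C_1(W+t)\}\le\tfrac12e^{-t},\qquad2\le t\le60\ell.$$

*Proof.* Write $V_j=Z_j^2$. We first consider fixed thresholds $u_j\in[1,\ell]$. For a set of indices $G$, put

$$R_G=\sum_{j\in G}V_j\,\mathbb I\{V_j\ge u_j\},\qquad M_G=\sum_{j\in G}e^{-2u_j}.$$

Suppose that $R_G\ge s$, where $1\le s\le63\ell$. Choose an inclusion-minimal set $S\subset\{j\in G:V_j\ge u_j\}$ with $\sum_SV_j\ge s$. By minimality, $u(S):=\sum_Su_j<s+\ell$. Thus the number $p_S=\max\{s,u(S)\}$ satisfies

$$\#S\le p_S\le64\ell,\qquad\sum_{j\in S}V_j\ge p_S.$$

Summing (7) over all $S\subset G$ with $u(S)<s+\ell$, we obtain

$$\mathbb P\{R_G\ge s\}\le\sum_{S\subset G}e^{-2s-2u(S)}\le e^{M_G-2s}.\tag{8}$$

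Let $R$ and $M$ correspond to $G=\{1,\dots,N\}$. We claim that

$$\mathbb P\{R>y+126M\}\le e^{-2y},\qquad1\le y\le61\ell.\tag{9}$$

If $M\le\ell$, this follows from (8) with $s=y+M$. If $M>\ell$, split the indices greedily into nonempty groups with $M_G\le2\ell$, such that all groups except possibly one have $M_G\ge\ell$. Their number is at most $\min\{2M/\ell,e^\ell\}$. Apply (8) to each group with $s=y+2\ell$. Outside an event of probability $e^{\ell}e^{2\ell-2y-4\ell}\le e^{-2y}$, we get $R\le(2M/\ell)\cdot63\ell$. This proves (9).

We now estimate $Y$. Replacing $w_j$ by $\max\{w_j,1/N\}$ does not decrease $Y$ and adds at most $1$ to $W$. So we may assume that $w_j\ge1/N$. The terms with $V_j<1$ contribute at most $eW$.

If $V_j\ge1$, let $k$ be the least nonnegative integer with $w_je^{V_j}\ge e^{-k}$. Then $k\le\ell$, $\min\{1,w_je^{V_j}\}\le e^{1-k}$, and

$$V_j\ge u_{jk}:=\max\{1,\ln(1/w_j)-k\}\in[1,\ell].$$

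Let $R_k$ and $M_k$ correspond to the thresholds $u_{1k},\dots,u_{Nk}$. We have shown that

$$Y\le eW+\sum_{0\le k\le\ell}e^{1-k}R_k.$$

By (9), all the inequalities $R_k\le t+k+126M_k$ hold outside an event of probability $\sum_ke^{-2t-2k}\le\frac12e^{-t}$. Finally,

$$\sum_ke^{-k}M_k\le\sum_j\sum_{k\ge0}e^{-k}\min\{1,w_je^k\}^2\le4W,$$

as is seen by splitting the inner sum at $k=\ln(1/w_j)$. □

For fixed $K$, define the functions

$$\Phi(z)=\sum_{j=1}^N\int_0^\infty(z_j+y)_+^2e^{-y}\,dy,\qquad F(z)=\min_{\tau\ge0}\Big\{\sqrt K\,\tau+\sqrt{\Phi(z-\tau\mathbf 1)}\Big\}.$$

The minimum is attained. The function $\sqrt\Phi$ is positive and $1$-Lipschitz, so $F$ is continuous.

**Lemma 3.3.** *We have $F(0)\le2\sqrt KL_K$. Also, $F(z)\ge\langle x,z\rangle$ for every $x\in\Sigma_K$ with nonnegative coordinates and $\|x\|_2\le1$. If $Z$ is as in Lemma 3.1, then*

$$\mathbb P\left\{F(z+\lambda Z)>F(z)+C_2\big(\lambda^2\sqrt K+|\lambda|\sqrt t\big)\right\}\le e^{-t}\tag{10}$$

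*for all $z\in\mathbf R^N$, $\lambda\in\mathbf R$, and $2\le t\le60\ell$, where $C_2$ is universal.*

*Proof.* Since $\Phi(-\tau\mathbf 1)=2Ne^{-\tau}$, the choice $\tau=\ln(N/K)$ proves the first assertion. The second follows from

$$\langle x,z\rangle\le\tau\|x\|_1+\|(z-\tau\mathbf 1)_+\|_2\le\sqrt K\,\tau+\sqrt{\Phi(z-\tau\mathbf 1)}.$$

To prove (10), let $\tau$ be a minimizer for $z$, and put

$$v=z-\tau\mathbf 1,\quad H=\sqrt{\Phi(v)},\quad h_j=\int_0^\infty(v_j+y)_+e^{-y}\,dy,\quad w_j=\min\{1,e^{v_j}\}.$$

The Cauchy–Schwarz inequality gives $\|h\|_2\le H$. The right derivative of the minimized function at $\tau$ equals $\sqrt K-H^{-1}\sum h_j$, and it is nonnegative. Moreover, $h_j=e^{v_j}$ if $v_j\le0$, and $h_j=1+v_j$ otherwise. Therefore

$$W=\sum w_j\le\sum h_j\le\sqrt K\,H.\tag{11}$$

For all real $u,\xi,\lambda$,

$$(u+\lambda\xi-\lambda^2)_+^2\le u_+^2+2\lambda\xi u_++\lambda^2\xi^2\,\mathbb I\{u+\xi^2>0\}.$$

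Indeed, both sides vanish if $u+\xi^2\le0$, since $\lambda\xi-\lambda^2\le\xi^2/4$. Otherwise the right-hand side equals $(u_++\lambda\xi)^2$, and the inequality is clear.

Substitute $u=v_j+y$ and $\xi=Z_j$, integrate against $e^{-y}dy$, and sum over $j$. With $Y$ as in Lemma 3.2, this gives

$$\Phi(v+\lambda Z-\lambda^2\mathbf 1)\le H^2+2\lambda\langle h,Z\rangle+\lambda^2Y.$$

By (6), (11), and Lemma 3.2, with probability at least $1-e^{-t}$ the right-hand side is at most

$$H^2+2|\lambda|\sqrt t\,H+C_1\lambda^2(\sqrt K\,H+t)\le\Big(H+|\lambda|\sqrt{C_1t}+\tfrac12C_1\lambda^2\sqrt K\Big)^2.$$

Using $\tau+\lambda^2$ in the definition of $F(z+\lambda Z)$ proves (10). □

Inequality (10) is available only down to probabilities polynomial in $1/N$. This is too weak to make every increment small for all choices of rows at once. In the next proof we discard the rows with large increments and show that those retained carry half of the mass.

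**Lemma 3.4.** *Let $X_1,\dots,X_n\in\mathcal M(\kappa)$ be independent, $n\le N$, and let $K$ be fixed. With probability at least $1-e^{-5\ell}$,*

$$\Gamma_{m,K}^2\le C\kappa^2\left(d_K+m\ln\frac{en}m\right)\quad\text{for all }1\le m\le n.$$

*Proof.* Put $Z^{(i)}=X_i/(C_0\kappa)$ and $s_r=2^{r+1}-1$. For $r\ge0$ with $s_r\le n$, a *scheme of depth $r$* consists of:

- disjoint sets $I_0,\dots,I_r\subset\{1,\dots,n\}$ with $\#I_k=2^k$;
- numbers $b_k\in\{2^{-k},2\cdot2^{-k},\dots,1\}$;
- coefficients $\beta_i\in\{-b_k,b_k\}$ for $i\in I_k$.

For $i\in I_k$, put

$$\lambda_i=\sqrt{L_K}\,\beta_i,\qquad t_i=40\ln(en/2^k)+20\ell\beta_i^2\in[2,60\ell].$$

We run a scheme as follows. Start with $z=0$ and inspect $I_0,\dots,I_r$ in turn, each in increasing order of its indices. Accept $i$ if

$$F(z+\lambda_iZ^{(i)})\le F(z)+C_2\big(\lambda_i^2\sqrt K+|\lambda_i|\sqrt{t_i}\big),\tag{12}$$

and then replace $z$ by $z+\lambda_iZ^{(i)}$. Otherwise reject $i$ and leave $z$ unchanged.

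Fix a scheme and a subset $R$ of its indices. If the rejected set is exactly $R$, then (12) fails for every $i\in R$, with $z$ equal to the sum of $\lambda_jZ^{(j)}$ over the preceding indices $j\notin R$. Conditionally on the rows outside $R$, these sums are fixed and the failures are independent. By (10), the rejected set equals $R$ with probability at most $\exp\{-\sum_Rt_i\}$.

Since $\sum_{k\le r}(r-k)2^k\le s_r$, the number of pairs consisting of a scheme of depth $r$ and a subset $R$ is at most

$$\prod_{k\le r}\binom n{2^k}4^{2^k}2^k\le\prod_{k\le r}\Big(\frac{8en}{2^k}\Big)^{2^k}\le\Big(\frac{16en}{2^r}\Big)^{s_r}\le\Big(\frac{en}{2^r}\Big)^{4s_r}.$$

Call a scheme *bad* if its rejected set satisfies both $\#R\ge s_r/8$ and $\sum_R\beta_i^2\ge1/4$. For such a set,

$$\sum_{i\in R}t_i\ge5s_r\ln(en/2^r)+5\ell.$$

Hence a bad scheme exists with probability at most $e^{-5\ell}\sum_re^{-s_r}\le e^{-5\ell}$. Assume from now on that no scheme is bad.

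First let $m=s_r$. Take a set $I$ of size $m$ and a vector $x\in\Sigma_K$ with nonnegative coordinates and $\|x\|_2\le1$. Suppose that

$$\gamma=\Big(\sum_{i\in I}\langle Z^{(i)},x\rangle^2\Big)^{1/2}>0,$$

and put $a_i=\langle Z^{(i)},x\rangle/\gamma$. Rank the elements of $I$ by decreasing $|a_i|$, and let $I_k$ contain the ranks $2^k,\dots,2^{k+1}-1$. Let $b_k$ be the least positive multiple of $2^{-k}$ that is at least $a_{2^k}^*$. Choose the signs so that $\beta_ia_i\ge0$. This defines a scheme with $|\beta_i|\ge|a_i|$ and

$$\sum_{i\in I}\beta_i^2\le2\sum_k2^k(a_{2^k}^*)^2+2\sum_k2^{-k}\le8.\tag{13}$$

We claim that its accepted set $J$ satisfies

$$\sum_{i\in J}a_i^2\ge\tfrac12.\tag{14}$$

Let $k_0$ be the largest $k\le r$ for which $I_0\cup\dots\cup I_k$ contains at least $s_k/8$ rejected indices. Put $k_0=-1$ if there is no such $k$. An initial part of the scheme is itself a scheme with the same decisions, and it is not bad. So the rejected indices in the blocks $k\le k_0$ contribute at most $1/4$ to $\sum a_i^2$.

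Let $\nu(h)$ count the rejected indices of rank at most $h$ that lie in the later blocks. If the rank $h$ belongs to a block $k>k_0$, then $\nu(h)<s_k/8\le h/4$. Otherwise $\nu(h)=0$. With $a_{m+1}^*=0$, the contribution of these indices is

$$\sum_{h=1}^m\nu(h)\left((a_h^*)^2-(a_{h+1}^*)^2\right)\le\frac14\sum_{h=1}^m(a_h^*)^2=\frac14.$$

This proves (14).

The final state $z=\sum_J\lambda_iZ^{(i)}$ therefore satisfies

$$F(z)\ge\langle x,z\rangle=\sqrt{L_K}\,\gamma\sum_{i\in J}\beta_ia_i\ge\tfrac12\sqrt{L_K}\,\gamma.$$

On the other hand, summing (12) over $J$ and using (13), we get

$$F(z)\le(2+8C_2)\sqrt KL_K+C_2\Big(8L_K\sum_{i\in I}t_i\Big)^{1/2}.$$

Here $\sum_It_i\le40m\ln(4en/m)+160\ell$. Since $\ell\le d_K$, it follows that $\gamma^2\le C(d_K+m\ln(en/m))$.

For a general $x$, apply this bound to its positive and negative parts. For a general $m$, choose $r$ with $s_r\le m\le2s_r$ and cover $I$ by two sets of size $s_r$. □

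**Theorem 3.1.** *Let $n\le N$, and let $X_1,\dots,X_n\in\mathcal M(\kappa)$ be independent. Put*

$$\sigma=\max_i\sup_{\|x\|_2=1}\|\langle X_i,x\rangle\|_{L_8},$$

*so that $1\le\sigma\le\sqrt8\,\kappa$. With probability at least $1-N^{-4}$,*

$$\delta_K\le C\left(\sigma^2\sqrt{\frac{d_K}n}+\kappa^2\frac{d_K}n\right)\quad\text{for all }1\le K\le N.\tag{15}$$

*The same bound holds for $\mathbb E\delta_K$.*

*Proof.* Fix $K$ and write $d=d_K$. If $n<20d$, then on the event of Lemma 3.4,

$$\delta_K\le1+\Gamma_{n,K}^2/n\le C\kappa^2d/n.$$

Let $n\ge20d$. Applying Lemma 2.1 to every support of size $K$, we find a set $Q$ of unit vectors in $\Sigma_K$ such that

$$\#Q\le(9eN/K)^K\le e^{4d},\qquad\delta_K\le2\max_{x\in Q}\left|\|Ax\|_2^2-1\right|.$$

Put

$$\rho=n/d,\qquad\Lambda=\ln(e\rho),\qquad\theta=e\sigma\rho^{1/4},\qquad m=\lceil18d/\Lambda\rceil\le n.$$

Since $\ln(en/m)\le2\Lambda$ and $\Lambda\le\ell\le d$, we have $m\ln(en/m)\le38d$. Thus $\Gamma_{m,K}^2\le C\kappa^2d$ on the event of Lemma 3.4.

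Fix $x\in Q$. Markov's inequality gives $\mathbb P\{|\langle X_i,x\rangle|>\theta\}\le e^{-8}\rho^{-2}$. As $\Lambda\le2\sqrt\rho$, the probability that at least $m$ of these events occur is at most

$$\Big(\frac{en}m\,e^{-8}\rho^{-2}\Big)^m\le\big(e^{-7}\rho^{-1/2}\big)^m\le e^{-m\Lambda/2}\le e^{-9d}.$$

If fewer than $m$ occur, then the variables $\eta_i=\min\{\langle X_i,x\rangle^2,\theta^2\}$ satisfy

$$0\le\sum_i\left(\langle X_i,x\rangle^2-\eta_i\right)\le\Gamma_{m,K}^2.$$

Furthermore, $\mathbb E\eta_i^2\le\sigma^4$ and

$$0\le1-\mathbb E\eta_i\le\sigma^4/\theta^2\le\sigma^2\sqrt{d/n}.$$

By Lemma 2.2, outside an event of probability $2e^{-9d}$,

$$\Big|\sum_i(\eta_i-\mathbb E\eta_i)\Big|\le\sigma^2\sqrt{18nd}+9\theta^2d\le C\sigma^2\sqrt{nd}.$$

A union bound over $Q$ now proves (15) for the given $K$ outside an event of probability $3e^{-5d}+e^{-5\ell}\le4e^{-5\ell}$. The sum of these probabilities over $K$ is at most $N^{-4}$.

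Finally, $\delta_K\le1+n^{-1}\sum\|X_i\|_2^2$, whence $\|\delta_K\|_{L_2}\le2\sigma^2N$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $2\sigma^2/N\le2\sigma^2\sqrt{d/n}$ to $\mathbb E\delta_K$. □

Since (15) holds for all $K$ at once, it also controls vectors that are not sparse. The use of several sparsity levels for this purpose is known; compare [21]. For sub-Gaussian rows, the next estimate holds in expectation for arbitrary bounded symmetric sets [22].

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following holds with probability at least $1-N^{-4}$. For every nonempty bounded set $T\subset\mathbf R^N$ invariant under permutations and sign changes of the coordinates,*

$$\sup_{x\in T}\big|\|Ax\|_2-\|x\|_2\big|\le\frac{C\kappa^2}{\sqrt n}\,\mathbb E\sup_{x\in T}\langle g,x\rangle,$$

*where $g$ is a standard Gaussian vector.*

*Proof.* By (15), $\delta_K\le\mu\sqrt{d_K}+\mu^2d_K$ for all $K$, where $\mu=C\kappa^2/\sqrt n$. Write $x=\sum_kx^{(k)}$, where $x^{(k)}$ contains the coordinates whose moduli have ranks in $[2^k,2^{k+1})$. Put $K_k=\min\{2^{k+1},N\}$ and $\varepsilon_k=\mu\sqrt{d_{K_k}}$. Since $\|x^{(k)}\|_2\le2^{k/2}x_{2^k}^*$,

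$$S:=\sum_k\varepsilon_k\|x^{(k)}\|_2\le2\sqrt2\,\mu\sum_{j=1}^Nx_j^*\sqrt{L_j}.$$

Let $y^{(k)}=x^{(0)}+\dots+x^{(k)}$ and $y^{(-1)}=0$. Let $y$ be the sum of the blocks with $\varepsilon_k\le1$; these form an initial segment. Then

$$\left|\|Ay\|_2^2-\|y\|_2^2\right|\le\sum_{\varepsilon_k\le1}\left|\left\langle(A^\top A-\mathrm{Id})x^{(k)},\,y^{(k)}+y^{(k-1)}\right\rangle\right|\le4S\|y\|_2.$$

For every other block, $\|Ax^{(k)}\|_2+\|x^{(k)}\|_2\le3\varepsilon_k\|x^{(k)}\|_2$. Hence $\big|\|Ax\|_2-\|x\|_2\big|\le7S$.

Since $\sum_{j\le K}\sqrt{L_j}\le K\sqrt{2L_K}$, summation by parts and (5) give

$$\sum_jx_j^*\sqrt{L_j}\le C\,\mathbb E\sum_jx_j^*g_j^*.$$

For $x\in T$, invariance bounds the last expectation by $\mathbb E\sup_{u\in T}\langle g,u\rangle$. □

We turn to the lower bounds.

**Lemma 3.5.** *Let $K\le n\le N$.*

(i) *For standard Gaussian vectors $X_i$, we have $\mathbb E\delta_K\ge c\sqrt{d_K/n}$.*

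(ii) *Let $\zeta\ge0$ be a bounded random variable with $\mathbb E\zeta^2=1$ and $\mathbb P\{\zeta\ge b\}\ge N^{-1/4}$, where $b>0$. There is an isotropic vector $X$ with*

$$\|\langle X,x\rangle\|_{L_p}\le\sqrt p\,\|\zeta\|_{L_p}\|x\|_2,\qquad p\ge2,\tag{16}$$

*whose independent copies $X_i$ give*

$$\mathbb P\Big\{\delta_K\ge\frac{cb^2d_K}n-1\Big\}\ge c,\qquad\mathbb E\delta_K\ge\frac{cb^2d_K-1}{2n}.$$

*Proof.* (i) Let $G_j$ be the columns of $\sqrt nA$. If $K\ge2$, then $n\delta_K$ is at least the Euclidean norm of the $K-1$ largest numbers among $|\langle G_1,G_j\rangle|$, $j\ge2$. Condition on $G_1$ and apply (5) with $N-1$ and $K-1$. The claim follows since $\mathbb E\|G_1\|_2\ge c\sqrt n$.

For $K=1$, take independent copies $G_j'$. The variables

$$\|G_j\|_2^2-\|G_j'\|_2^2=\langle G_j-G_j',G_j+G_j'\rangle$$

are jointly distributed as $2\|G_j\|_2g_j$, with $g$ independent of the $G_j$. Jensen's inequality gives $n\mathbb E\delta_1\ge\mathbb E\|G_1\|_2\,\mathbb Eg_1^*\ge c\sqrt{n\ell}$.

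(ii) If $n\ge\sqrt N$, put $X=\zeta g$. If $n<\sqrt N$, put $X=(\zeta_jg_j)_{j\le N}$, where the $\zeta_j$ are copies of $\zeta$. All the variables involved are independent. In both cases $X$ is isotropic and conditionally Gaussian, and (16) follows from Minkowski's inequality in $L_{p/2}$.

In the first case, some row has multiplier at least $b$ with probability at least $1-e^{-1}$. Apply (4) and Lemma 2.3 to the Gaussian vector of the first such row. In the second case, $N^{-1/4}\ge\sqrt{K/N}$, so (4) gives $\mathbb P\{\zeta_j^2g_j^2\ge b^2L_K/2\}\ge cK/N$. Apply Lemma 2.3 to $X_1$. In either case,

$$\mathbb P\{\Gamma_{1,K}^2\ge cb^2d_K\}\ge c.$$

The first assertion follows from $\delta_K\ge\Gamma_{1,K}^2/n-1$.

For the second, define the seminorm $\|M\|_{[K]}=\sup\{|\langle Mx,x\rangle|:x\in\Sigma_K,\|x\|_2=1\}$. Let $M_i=X_iX_i^\top-\mathrm{Id}$, and let $\epsilon_i$ be independent random signs. Symmetrization and Jensen's inequality give

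$$2n\mathbb E\delta_K\ge\mathbb E\Big\|\sum_i\epsilon_iM_i\Big\|_{[K]}\ge\mathbb E\max_i\|M_i\|_{[K]}\ge\mathbb E\Gamma_{1,K}^2-1.\qquad\square$$

*Remark 3.1.* The number of moments in Theorem 3.1 has the right order. Let $q\ge2$, and let $\chi$ be a Bernoulli variable with mean $N^{-1/4}$. Take $\zeta$ proportional to $1+N^{1/(4q)}\chi$ in Lemma 3.5. Then $\|\zeta\|_{L_q}\le2$, and one can take $b=N^{1/(4q)}/2$. The resulting rows satisfy the inequality in (3) with $\kappa=2$ for all $2\le p\le q$. Nevertheless, $\mathbb P\{\delta_K\ge1\}\ge c$ whenever

$$K\le n\le\min\{N,\ cN^{1/(2q)}d_K\}.$$

The factor $N^{1/(2q)}$ tends to infinity if $q=o(\ln N)$.

The first part of the next lemma is the known description of exponential Orlicz norms by moments; compare [23]. We include a proof in the form needed here.

**Lemma 3.6.** *If $U$ satisfies condition $\Delta^2$, then*

$$c(U)\|\xi\|_U\le\sup_{p\ge2}\frac{\|\xi\|_{L_p}}{\varphi(p)}\le C(U)\|\xi\|_U.\tag{17}$$

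*If condition* **H** *also holds, then*

$$\frac{\varphi(p)^2}p\le C(U)\frac{\varphi(s)^2}s,\qquad1\le p\le s.\tag{18}$$

*Proof.* If $\|\xi\|_U=1$, then $\mathbb P\{|\xi|>\varphi(p)\}\le e^{-p}$. Splitting $|\xi|$ at the levels $\varphi(2^kp)$ and using (2), we get

$$\|\xi\|_{L_p}\le\varphi(p)\Big(1+\sum_{k\ge0}D^{k+1}e^{-2^k}\Big).$$

Conversely, suppose that the supremum in (17) equals $1$. Markov's inequality of order $2p$ gives $\mathbb P\{|\xi|>eD\varphi(p)\}\le e^{-2p}$ for $p\ge1$. Thus $\mathbb P\{U(\xi/(eD))>y\}\le y^{-2}$ for $y\ge e$, and so $\mathbb EU(\xi/(eD))\le4$. By convexity, $\|\xi\|_U\le4eD$.

To prove (18), let $\xi$ take each of the values $\pm\varphi(p)$ with probability $e^{-p}/2$ and vanish otherwise. Then $\|\xi\|_U=1$. The sum of $k$ independent copies equals $k\varphi(p)$ with probability at least $e^{-2kp}$, and its norm is at most $\sqrt{C_{\mathbf H}k}$. Hence

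$$\sqrt k\,\varphi(p)\le\sqrt{C_{\mathbf H}}\,\varphi(2kp)\le D\sqrt{C_{\mathbf H}}\,\varphi(kp).$$

It remains to take $k=\lfloor s/p\rfloor\ge s/(2p)$. □

**Theorem 3.2.** *Let $L_U(\Omega)$ satisfy conditions $\Delta^2$ and* **H**. *Let $n\le N$, and put*

$$\Theta=\frac{\left(U^{-1}(eN)\right)^2}{\ln(eN)},\qquad\Psi_K=\sqrt{\frac{d_K}n}+\Theta\,\frac{d_K}n.$$

(i) *If $X_1,\dots,X_n\in\mathcal R_U(B)$ are independent, then with probability at least $1-N^{-4}$,*

$$\delta_K\le C(U)B^2\Psi_K\quad\text{for all }1\le K\le N.$$

*The same bound holds for $\mathbb E\delta_K$.*

(ii) *There is a constant $B(U)$ such that, whenever $K\le n\le N$, some independent identically distributed vectors $X_i\in\mathcal R_U(B(U))$ give*

$$\mathbb E\delta_K\ge c(U)\Psi_K.$$

*If in addition $n\le c(U)\Theta d_K$, then there are such vectors for which $\mathbb P\{\delta_K\ge1\}\ge c$.*

*Proof.* (i) Note that $\Theta=\varphi(\ell)^2/\ell$ and $\ln N+8\le8\ell$. By (17), (18), and (2), the vectors $X_i$ belong to $\mathcal M(\kappa)$ with

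$$\kappa^2\le C(U)B^2\frac{\varphi(8\ell)^2}{8\ell}\le C(U)B^2\Theta.$$

Also $\sigma\le C(U)B$ by (17). The assertion follows from Theorem 3.1.

(ii) Inequality (18) gives $\sqrt p\le C(U)\varphi(p)$. By (17), the standard Gaussian vector belongs to $\mathcal R_U(B(U))$ if $B(U)$ is large enough.

Let $\chi$ be a Bernoulli variable with mean $N^{-1/4}$. For $p\ge2$,

$$\sqrt p\,\|\sqrt\Theta\,\chi\|_{L_p}=\sqrt{p/\ell}\;\varphi(\ell)\,N^{-1/(4p)}\le C(U)\varphi(p).\tag{19}$$

For $p\ge\ell$, this follows from (18). For $p<\ell$, it follows from the bounds

$$\varphi(\ell)\le D(\ell/p)^{\log_2D}\varphi(p),\qquad N^{-1/(4p)}\le2e^{-\ell/(4p)}.$$

Put

$$\zeta=\frac{1+\sqrt\Theta\,\chi}{\|1+\sqrt\Theta\,\chi\|_{L_2}}.$$

By (19), the denominator lies between $1$ and $C(U)$, and $\sqrt p\,\|\zeta\|_{L_p}\le C(U)\varphi(p)$. Lemma 3.5(ii) applies with $b^2=c(U)\Theta$. By (16) and (17), its vector belongs to $\mathcal R_U(B(U))$ after $B(U)$ is enlarged.

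Let $E$ be the larger of the values of $\mathbb E\delta_K$ for these two distributions. Lemma 3.5 gives

$$E\ge c\sqrt{\frac{d_K}n}\ge\frac cn,\qquad E\ge c(U)\Theta\frac{d_K}n-\frac1{2n}.$$

Consequently $\Psi_K\le C(U)E$. The last assertion follows from the probability estimate in Lemma 3.5(ii). □

**Corollary 3.2.** *Let $0<\alpha\le2$ and $K\le n\le N$. There are constants $B(\alpha)$, $c(\alpha)$, and $C(\alpha)$ such that, for $B\ge B(\alpha)$,*

$$c(\alpha)\le\frac{\sup\mathbb E\delta_K}{\sqrt{d_K/n}+(d_K/n)\ln^{2/\alpha-1}(eN)}\le C(\alpha)B^2,$$

*where the supremum is over all independent $X_1,\dots,X_n\in\mathcal R_{U_\alpha}(B)$.*

*Proof.* For the function (1), $\varphi(p)=p^{1/\alpha}$ when $p\ge2/\alpha$. So $\varphi(p)$ is comparable to $p^{1/\alpha}$ for all $p\ge1$, and both (2) and (18) hold. The proof of Theorem 3.2 uses condition **H** only through (18). □

## 4. CONCLUDING REMARKS

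Suppose that a matrix is known only to have independent isotropic rows whose marginals are bounded in $L_{U_\alpha}(\Omega)$, $0<\alpha\le2$, by a fixed sufficiently large constant. In the range $K\le n\le N$, the number of rows that guarantees $\mathbb E\delta_K\le\delta$ has the exact order

$$K\ln\frac{eN}K\left(\frac1{\delta^2}+\frac{\ln^{2/\alpha-1}(eN)}\delta\right).$$

For fixed $\delta$ and $\varepsilon$ and for $K\le N^{1-\varepsilon}$, this coincides with the order $K\ln^{2/\alpha}(eN/K)$ known for independent entries. Theorem 3.2 gives the corresponding answer for every Orlicz space satisfying conditions $\Delta^2$ and **H**. Orlicz functions of power growth and the range $n>N$ are not covered, and the constants have not been optimized.
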